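\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\newcommand{\RR}{\mathbb R}
\newcommand{\G}{\mathbf G}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Near-Optimal Total Complexity of the Inexact Accelerated Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $F(x)=f(x)+\omega(Ax)$, with $f$ convex and smooth and $\omega$ convex and Lipschitz.
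Li and Wang showed that the double-loop inexact accelerated proximal gradient method (IAPG) minimizes $F$ to accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ oracle calls, provided that the duals of its proximal problems have uniform quadratic growth.
They also showed that this holds for every conic polyhedral $\omega$.
We give a short, self-contained proof of both results, including the bounds for stationarity, with line search in both loops and with mixed absolute and relative errors.
One inequality, evaluated at three test points, controls both loops.
The polyhedral case follows by compactness from the observation that finitely many explicit cones meet $\ker A^\top$ only at the origin.
The proof uses neither strong duality, nor the exact proximal point, nor Hoffman's error bound.
\end{abstract}

\section{Introduction}
The accelerated gradient method of Nesterov \cite{Nes} and its proximal version \cite{BT} reduce the optimality gap of a convex problem at the rate $\mathcal O(1/k^2)$.
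When the proximal step must itself be computed iteratively, the cost of the method is the total number of inner iterations.
Li and Wang \cite{LW} recently proved that, for conic polyhedral regularizers composed with a matrix, this total exceeds the number of outer iterations by only a logarithmic factor.
This paper gives a simpler proof of their theorem, for the same algorithm and under the same hypotheses.

\subsection{Problem formulation}
Throughout, $f:\RR^n\to\RR$ is convex with an $L$-Lipschitz gradient, $A\in\RR^{m\times n}$, and $\omega:\RR^m\to\RR$ is convex and globally Lipschitz.
With $g:=\omega\circ A$, the problem is
\begin{equation}\label{eq:problem}
    \min_{x\in\RR^n}F(x):=f(x)+g(x),
\end{equation}
and it is assumed to have a solution $\bar x$.
The oracles that we count are $\nabla f$ and the proximal operators of multiples of the conjugate $\omega^\star$.
The function $\omega$ is \emph{conic polyhedral} if $\omega=\max_{1\le i\le N}\langle w_i,\cdot\rangle$ for some $w_1,\dots,w_N\in\RR^m$.
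The $\ell^1$ norm, and with it anisotropic total variation, is the standard example.

\subsection{Motivations}
The inner loop of IAPG minimizes a dual function, but it stops according to a duality gap.
To connect the two, the proof in \cite{LW} passes through the exact solution of the primal proximal problem.
It invokes Fenchel--Rockafellar duality, recovers the primal solution from a dual one, bounds the distance to it, and converts that distance into a primal objective error \cite[Theorem 2.31]{LW}.
A result of Villa et al.\ then turns the gap into an error that the outer loop can use \cite[Lemma 2.30]{LW}.
The polyhedral case rests on three more quoted results, which lead from Hoffman's bound through quasi-strong convexity to quadratic growth \cite[Facts 7.3, 7.4, 7.6]{LW}.

All of these steps can be avoided.
The usual proximal gradient inequality is obtained by replacing a linearization of the objective with the objective itself.
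If the linearization is kept, the same inequality also bounds the duality gap.
In the polyhedral case, it is enough to look at the direction from the nearest dual minimizer to the current point.

\subsection{Literature reviews}
Schmidt et al.\ \cite{SLB} and Villa et al.\ \cite{VSBV} analyzed IAPG with absolute errors, and the stopping test by the duality gap is taken from \cite{VSBV}.
Bello-Cruz et al.\ \cite{BGK} treated relative errors.
Barr\'e et al.\ \cite{BTB} combined both kinds of error with backtracking in a closely related method.
Our outer loop argument is the standard one by a potential function \cite{BTB,BT,Tse}, with G\"uler's estimate for the momentum \cite[Lemma 2.2]{Gul}.

For the inner loop, the contraction of distances under quadratic growth follows Necoara et al.\ \cite[Theorem 12]{NNG}.
The idea of bounding a duality gap by a short move toward an arbitrary feasible point comes from Lacoste-Julien and Jaggi \cite[Theorem 2]{LJ} and D\"unner et al.\ \cite[Lemma 1]{DFTJ}.
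Kim and Fessler \cite{KF} and Antil \cite{Ant} bound the gap by the length of a dual step instead.

Quadratic growth over a polyhedron is due to \cite[Theorems 4 and 8]{NNG}, where it is deduced from Hoffman's bound \cite{Hof}.
Pe\~na et al.\ \cite{PVZ} use the finiteness of the family of tangent cones to characterize Hoffman constants.
Section \ref{sec:poly} relies on the same finiteness, but it needs only the existence of a constant.

\subsection{Our contributions}
The results proved here are those of Li and Wang \cite[Theorem 5.5, Corollary 5.7, Theorem 7.8]{LW}.
One could also reach them by adapting and combining \cite{BTB,DFTJ,NNG}.
That route still takes three separate one-step estimates, together with Hoffman's theorem and its consequences.
We simplify it in two ways.
\begin{enumerate}
    \item The outer rate, the inner contraction and the bound on the gap all come from Lemma \ref{lem:step}, each by one choice of test point.
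    \item Uniform quadratic growth is proved directly by a short compactness argument (Theorem \ref{thm:poly}). It needs no error bound, no multipliers and no description of the dual solution set.
\end{enumerate}
Beyond elementary convexity, we quote only the textbook statements in Fact \ref{fact:basic}.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelim} proves the basic inequality and computes the duality gap.
Sections \ref{sec:outer} and \ref{sec:inner} treat the outer and the inner loop.
Section \ref{sec:total} adds up the iterations, and Section \ref{sec:poly} verifies the growth hypothesis for conic polyhedral $\omega$.

\section{Preliminaries}\label{sec:prelim}
This section contains the two lemmas that both loops use.

\subsection{Notations and definitions}
Norms are Euclidean.
We write $\dist(x|S)$ for the distance from $x$ to $S$, $\delta_S$ for the indicator function of $S$, and $\ln_+t:=\ln\max(1,t)$.
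For a proper closed convex $\psi$, a point $x\in\dom\psi$ and $\epsilon\ge0$,
\begin{gather*}
    \psi^\star(v):=\sup_u\{\langle v,u\rangle-\psi(u)\},\qquad
    \prox_\psi(y):=\operatorname*{argmin}_u\{\psi(u)+\tfrac12\|u-y\|^2\},\\
    \partial_\epsilon\psi(x):=\{s:\psi(u)\ge\psi(x)+\langle s,u-x\rangle-\epsilon\ \text{ for all }u\}.
\end{gather*}
For a differentiable $\varphi$, put $D_\varphi(x,y):=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

\begin{fact}[textbook convex analysis {\cite[Sections 12, 13, 19, 31]{Roc}}]\label{fact:basic}\leavevmode
\begin{enumerate}
    \item The conjugate $\omega^\star$ is proper, closed and convex, and $\omega^{\star\star}=\omega$. Since $\omega$ is Lipschitz, $D:=\diam(\dom\omega^\star)$ is finite.
    \item If $\psi$ is proper, closed and convex, $\tau>0$ and $x=\prox_{\psi/\tau}(y)$, then $\tau(y-x)\in\partial_0\psi(x)$.
    \item The convex hull $P$ of points $w_1,\dots,w_N$ is an intersection of finitely many closed half-spaces, and the conjugate of $\max_i\langle w_i,\cdot\rangle$ is $\delta_P$.
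\end{enumerate}
\end{fact}

\subsection{One proximal gradient inequality for both loops}
Let $\varphi$ be convex and differentiable, and let $\psi$ be proper, closed and convex.
The linearization of the pair $(\varphi,\psi)$ at $y$ is
\[
    \ell(u;y):=\varphi(y)+\langle\nabla\varphi(y),u-y\rangle+\psi(u).
\]
It is convex in $u$, it lies below $\varphi+\psi$, and it agrees with $\varphi+\psi$ at $u=y$.

\begin{lemma}[linearized proximal gradient inequality]\label{lem:step}
Let $\tau>0$ and $\epsilon,\epsilon^\circ\ge0$. Suppose that
\[
    \tau(y-x)-\nabla\varphi(y)\in\partial_\epsilon\psi(x),\qquad
    D_\varphi(x,y)+\epsilon\le\frac\tau2\|x-y\|^2+\epsilon^\circ .
\]
Then every test point $u$ satisfies
\[
    \varphi(x)+\psi(x)\le\ell(u;y)+\frac\tau2\left(\|u-y\|^2-\|u-x\|^2\right)+\epsilon^\circ .
\]
\end{lemma}
\begin{proof}
The two hypotheses give
\begin{align*}
    \psi(x)&\le\psi(u)+\langle\nabla\varphi(y),u-x\rangle-\tau\langle y-x,u-x\rangle+\epsilon,\\
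    \varphi(x)&\le\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\tfrac\tau2\|x-y\|^2+\epsilon^\circ-\epsilon .
\end{align*}
Add them and use $\|x-y\|^2-2\langle y-x,u-x\rangle=\|u-y\|^2-\|u-x\|^2$.
\end{proof}

\subsection{The duality gap of the proximal point problem}\label{ssec:gap}
Fix $y\in\RR^n$ and $\lambda>0$.
The primal and dual objectives associated with $\prox_{\lambda g}(y)$ are
\[
    \Phi(z):=\omega(Az)+\frac1{2\lambda}\|z-y\|^2,\qquad
    \Psi:=h+\omega^\star,\quad h(v):=\frac\lambda2\|A^\top v\|^2-\langle A^\top v,y\rangle .
\]
The function $\Psi$ is proper, closed and convex with bounded domain.
Hence its set $S$ of minimizers is nonempty, compact and convex.
The duality gap at $v\in\dom\omega^\star$ is
\[
    \G(v):=\Phi(z(v))+\Psi(v),\qquad\text{where } z(v):=y-\lambda A^\top v .
\]
The next lemma reads this number in two ways, one for each loop.

\begin{lemma}[two readings of the gap]\label{lem:gap}
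Let $v\in\dom\omega^\star$ and $z=z(v)$, and let $\ell$ be the linearization of $(h,\omega^\star)$.
\begin{enumerate}
    \item If $\G(v)\le\epsilon$, then $A^\top v\in\partial_\epsilon g(z)$.
    \item $\G(v)=\sup_{u\in\dom\omega^\star}\{\Psi(v)-\ell(u;v)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substituting $y=z+\lambda A^\top v$ into $\Phi(z)+\Psi(v)$ gives
\begin{equation}\label{eq:gap}
    \G(v)=\omega(Az)+\omega^\star(v)-\langle v,Az\rangle .
\end{equation}
Therefore $g(x)\ge\langle v,Ax\rangle-\omega^\star(v)=g(z)+\langle A^\top v,x-z\rangle-\G(v)$ for all $x$, which proves (i).
Since $\nabla h(v)=-Az$,
\[
    \Psi(v)-\ell(u;v)=\big[\langle u,Az\rangle-\omega^\star(u)\big]+\omega^\star(v)-\langle v,Az\rangle .
\]
The supremum of the bracket is $\omega^{\star\star}(Az)=\omega(Az)$, so (ii) follows from \eqref{eq:gap}.
\end{proof}

\section{Convergence of the IAPG outer loop with line search}\label{sec:outer}
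The following definition covers the outer loop of \cite[Definition 3.1, Assumption 3.7]{LW}.
In it, $B_k$ is the constant accepted by a line search, $\rho_k$ sets the relative error, and $\epsilon_k^\circ$ is the absolute error.

\begin{definition}[the outer loop]\label{def:outer}
Fix $\mathcal E_0>0$, $p>1$ and $x_{-1},x_{-1}^\circ\in\RR^n$.
For $k\ge0$ let $B_k>0$ and $\rho_k\ge0$, with $L_k:=B_k+\rho_k\in[L_{\min},L_{\max}]\subset(0,\infty)$.
Let $\alpha_k\in(0,1]$ and $\beta_k:=\alpha_k^2L_k/L_0$ obey Nesterov's rule
\[
    \alpha_0=1,\qquad \beta_k=(1-\alpha_k)\beta_{k-1}\quad(k\ge1).
\]
Put $\epsilon_0^\circ:=\mathcal E_0$, and $\epsilon_k^\circ:=\mathcal E_0\beta_kk^{-p}$ for $k\ge1$.
The iterates and the tolerances $\epsilon_k$ satisfy, for all $k\ge0$,
\begin{gather}
    y_k=\alpha_kx_{k-1}^\circ+(1-\alpha_k)x_{k-1},\qquad
    x_k^\circ=x_{k-1}+\alpha_k^{-1}(x_k-x_{k-1}),\label{eq:momentum}\\
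    D_f(x_k,y_k)\le\frac{B_k}2\|x_k-y_k\|^2,\qquad
    \epsilon_k^\circ\le\epsilon_k\le\epsilon_k^\circ+\frac{\rho_k}2\|x_k-y_k\|^2,\label{eq:tol}\\
    L_k(y_k-x_k)-\nabla f(y_k)\in\partial_{\epsilon_k}g(x_k).\label{eq:inexact}
\end{gather}
\end{definition}

The bounds are expressed through three constants:
\[
    a:=\frac12\sqrt{\frac{L_0}{L_{\max}}},\qquad
    b:=\sqrt{\frac{L_0}{L_{\min}}}\ge1,\qquad
    R:=\bigg(\|\bar x-x_{-1}^\circ\|^2+\frac{2\mathcal E_0}{L_0}\Big(1+\sum_{l\ge1}l^{-p}\Big)\bigg)^{1/2}.
\]

\begin{theorem}[rates of the outer loop]\label{thm:outer}
In Definition \ref{def:outer}, for all $k\ge0$,
\begin{gather}
    1+ak\le\beta_k^{-1/2}\le1+bk,\label{eq:beta}\\
    F(x_k)-F(\bar x)\le\frac{L_0R^2}{2(1+ak)^2},\qquad
    \frac{\dist(\mathbf 0|\partial_{\epsilon_k}F(x_k))}{L+L_k}\le\|x_k-y_k\|\le\frac{2bR}{1+ak}.\label{eq:rates}
\end{gather}
\end{theorem}
\begin{proof}
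For $k\ge1$ we have $\beta_k^{-1/2}-\beta_{k-1}^{-1/2}=\beta_k^{-1/2}(1-\sqrt{1-\alpha_k})$.
This lies in $[a,b]$, because $\alpha_k/2\le1-\sqrt{1-\alpha_k}\le\alpha_k$ and $\alpha_k\beta_k^{-1/2}=\sqrt{L_0/L_k}\in[2a,b]$.
Summing from $\beta_0=1$ gives \eqref{eq:beta}.

By \eqref{eq:tol} and \eqref{eq:inexact}, Lemma \ref{lem:step} applies to the pair $(f,g)$ with $(x,y,\tau,\epsilon,\epsilon^\circ)=(x_k,y_k,L_k,\epsilon_k,\epsilon_k^\circ)$.
Our \emph{first test point} is $u=\alpha_k\bar x+(1-\alpha_k)x_{k-1}$.
By \eqref{eq:momentum},
\begin{equation}\label{eq:u}
    u-y_k=\alpha_k(\bar x-x_{k-1}^\circ),\qquad u-x_k=\alpha_k(\bar x-x_k^\circ).
\end{equation}
Since $\ell(u;y_k)\le F(u)\le\alpha_kF(\bar x)+(1-\alpha_k)F(x_{k-1})$, the lemma gives, after division by $\beta_k$,
\begin{align*}
    \Lambda_k&:=\frac{F(x_k)-F(\bar x)}{\beta_k}+\frac{L_0}2\|\bar x-x_k^\circ\|^2\\
    &\le\frac{1-\alpha_k}{\beta_k}\big(F(x_{k-1})-F(\bar x)\big)+\frac{L_0}2\|\bar x-x_{k-1}^\circ\|^2+\frac{\epsilon_k^\circ}{\beta_k}.
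\end{align*}
The last line equals $\Lambda_{k-1}+\mathcal E_0k^{-p}$ for $k\ge1$, and $\frac{L_0}2\|\bar x-x_{-1}^\circ\|^2+\mathcal E_0$ for $k=0$.
Hence $\Lambda_k\le L_0R^2/2$.
With \eqref{eq:beta}, this proves the bound on $F(x_k)-F(\bar x)$.
It also shows that $\|\bar x-x_k^\circ\|\le R$, which holds for $k=-1$ as well.
So \eqref{eq:u} gives
\[
    \|x_k-y_k\|\le2R\alpha_k\le2Rb\beta_k^{1/2}\le\frac{2bR}{1+ak}.
\]
Finally, adding the gradient inequality of $f$ at $x_k$ to the inequality that defines \eqref{eq:inexact} shows that
$L_k(y_k-x_k)+\nabla f(x_k)-\nabla f(y_k)\in\partial_{\epsilon_k}F(x_k)$.
This vector has norm at most $(L+L_k)\|x_k-y_k\|$.
\end{proof}

\section{Linear convergence of the inner loop}\label{sec:inner}
We return to the setting of Section \ref{ssec:gap}, with $y$ and $\lambda$ fixed.
Two more test points in Lemma \ref{lem:step} show that the gap decays geometrically.

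\begin{definition}[quadratic growth]
The dual $\Psi$ has quadratic growth with constant $\kappa>0$ if $\Psi(v)-\min\Psi\ge\frac\kappa2\dist(v|S)^2$ for all $v\in\dom\omega^\star$.
\end{definition}

\begin{definition}[the inner loop {\cite[Definition 4.10]{LW}}]\label{def:inner}
Fix $\bar\tau>0$.
The inner loop starts at any $v_0\in\dom\omega^\star$ and takes $J\in\{0,1,\dots,\infty\}$ steps.
For $0\le j<J$, it uses a constant $\tau_j\in(0,\bar\tau]$ such that
\[
    v_{j+1}=\prox_{\omega^\star/\tau_j}\big(v_j-\tau_j^{-1}\nabla h(v_j)\big),\qquad
    D_h(v_{j+1},v_j)\le\frac{\tau_j}2\|v_{j+1}-v_j\|^2 .
\]
\end{definition}

\begin{theorem}[linear decay of the gap]\label{thm:inner}
Let $\Psi$ have quadratic growth with constant $\kappa$, and put $q:=(1+\kappa/\bar\tau)^{-1}$.
Then, in Definition \ref{def:inner},
\begin{equation}\label{eq:decay}
    \G(v_j)\le\bar\tau D^2q^{(j-1)/2}\qquad(1\le j<J).
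\end{equation}
In particular, if $\G(v_j)\ge\epsilon>0$ for all $j<J$, then
\begin{equation}\label{eq:J}
    J\le2+\frac{2\ln_+(\bar\tau D^2/\epsilon)}{\ln(1+\kappa/\bar\tau)} .
\end{equation}
\end{theorem}
\begin{proof}
Write $\Delta_j:=\Psi(v_j)-\min\Psi$ and $d_j:=\dist(v_j|S)$.
By Fact \ref{fact:basic}(ii), Lemma \ref{lem:step} applies to the pair $(h,\omega^\star)$ with $\epsilon=\epsilon^\circ=0$.
For all $j<J$ and all $w$, it gives
\begin{equation}\label{eq:innerstep}
    \Psi(v_{j+1})\le\ell(w;v_j)+\frac{\tau_j}2\left(\|w-v_j\|^2-\|w-v_{j+1}\|^2\right).
\end{equation}

The \emph{second test point} is the point $w\in S$ nearest to $v_j$.
It has $\ell(w;v_j)\le\min\Psi$, so
\[
    \frac\kappa2d_{j+1}^2\le\Delta_{j+1}\le\frac{\tau_j}2(d_j^2-d_{j+1}^2)\le\frac{\bar\tau}2(d_j^2-d_{j+1}^2).
\]
The last step is valid because the first two show that $d_j^2-d_{j+1}^2\ge0$.
Thus $d_{j+1}^2\le qd_j^2$, and since $d_0\le D$,
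\begin{equation}\label{eq:Delta}
    \Delta_{j+1}\le\frac{\bar\tau}2d_j^2\le\frac{\bar\tau}2D^2q^j .
\end{equation}

Now let $1\le j<J$ and $t:=q^{(j-1)/2}\in(0,1]$.
The \emph{third test point} is $w=(1-t)v_j+tu$, with $u\in\dom\omega^\star$ arbitrary.
As $\ell(\cdot\,;v_j)$ is convex and $\|w-v_j\|\le tD$, inequality \eqref{eq:innerstep} gives
\[
    \min\Psi\le(1-t)\Psi(v_j)+t\,\ell(u;v_j)+\frac{\bar\tau}2D^2t^2 .
\]
Rearrange, and take the supremum over $u$.
By Lemma \ref{lem:gap}(ii) and \eqref{eq:Delta},
\[
    t\,\G(v_j)\le\Delta_j+\frac{\bar\tau}2D^2t^2\le\bar\tau D^2t^2,
\]
which is \eqref{eq:decay}.
If $\G(v_j)\ge\epsilon$, then \eqref{eq:decay} forces $j-1\le2\ln_+(\bar\tau D^2/\epsilon)/\ln(1/q)$.
When this holds for all $1\le j<J$, we obtain \eqref{eq:J}.
\end{proof}

\begin{remark}
The rate in \eqref{eq:decay} is that of \cite[Theorem 4.12]{LW}.
The prefactor there has a further term involving $\lambda$, $\|A\|$ and the Lipschitz constant of $\omega$.
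That term comes from estimating the primal objective, which we never do.
\end{remark}

\section{Total oracle complexity}\label{sec:total}
It remains to join the two loops and add up the inner iterations.

\begin{definition}[double-loop IAPG]\label{def:iapg}
Let the parameters be as in Definition \ref{def:outer}, and fix $\bar\tau>0$.
At outer step $k$, run the inner loop on the dual $\Psi_k$ defined by
\[
    \lambda=L_k^{-1},\qquad y=y_k-L_k^{-1}\nabla f(y_k).
\]
The inner loop continues past an index $j$ only if $\G(v_j)\ge\epsilon_k^\circ$.
When it stops, after $J_k$ steps, it returns $x_k:=z(v_{J_k})$ with $\G(v_{J_k})\le\epsilon_k$.
The outer iterates and tolerances obey \eqref{eq:momentum} and \eqref{eq:tol}.
\end{definition}

This includes the rule of \cite{LW}, which stops as soon as the gap is within the tolerance $\epsilon_k^\circ+\frac{\rho_k}2\|z(v_j)-y_k\|^2$, or within $\epsilon_0^\circ$ when $k=0$.
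The starting points of the inner loops are arbitrary in $\dom\omega^\star$.
As in \cite[Corollary 5.7]{LW}, trials rejected by a line search are not counted.

\begin{theorem}[total complexity of IAPG]\label{thm:total}
In Definition \ref{def:iapg}, suppose that all the duals $\Psi_k$ have quadratic growth with a common constant $\kappa>0$.
Then every inner loop terminates, and for all $k\ge0$,
\begin{equation}\label{eq:total}
    \sum_{l=0}^kJ_l\le2(k+1)\left(1+\frac{\ln_+\!\big(b^2\bar\tau D^2\mathcal E_0^{-1}(k+1)^{2+p}\big)}{\ln(1+\kappa/\bar\tau)}\right).
\end{equation}
Moreover, for every $\varepsilon>0$:
\begin{enumerate}
    \item $F(x_k)-F(\bar x)\le\varepsilon$ whenever $k\ge R\sqrt{2L_{\max}/\varepsilon}$;
    \item $\|x_k-y_k\|\le\varepsilon$ whenever $k\ge2bR/(a\varepsilon)$;
    \item $\dist(\mathbf 0|\partial_{\epsilon_k}F(x_k))\le\varepsilon$ whenever $k\ge2bR(L+L_{\max})/(a\varepsilon)$.
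\end{enumerate}
Consequently, as $\varepsilon\to0$, the total number of calls to $\nabla f$ and to the proximal operators of $\omega^\star$ is
$\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ to reach the accuracy in \textup{(i)}, and
$\mathcal O(\varepsilon^{-1}\ln(1/\varepsilon))$ to reach that in \textup{(ii)} or \textup{(iii)}.
\end{theorem}
\begin{proof}
Theorem \ref{thm:inner} with $\epsilon=\epsilon_k^\circ$ shows that $J_k$ is finite.
The definition of $x_k$ says that $A^\top v_{J_k}=L_k(y_k-x_k)-\nabla f(y_k)$, so Lemma \ref{lem:gap}(i) gives \eqref{eq:inexact}.
Hence Theorem \ref{thm:outer} applies, and \eqref{eq:rates} yields (i)--(iii).

By \eqref{eq:beta} and $b\ge1$, we have $\epsilon_l^\circ\ge\mathcal E_0b^{-2}(k+1)^{-2-p}$ for $0\le l\le k$.
Inserting this into \eqref{eq:J} and summing gives \eqref{eq:total}.

An outer step costs one gradient of $f$, and an inner step costs one proximal evaluation.
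So steps $0,\dots,k$ cost $\mathcal O(k\ln k)$ calls in total.
Take the least $k$ allowed in (i), (ii) or (iii).
\end{proof}

\begin{remark}
Theorem \ref{thm:total} is \cite[Theorem 5.5 and Corollary 5.7]{LW}.
Our $\kappa$ and $\bar\tau$ are the $\kappa_{\min}$ and $\bar\tau_{\max}$ of \cite[Assumption 5.1]{LW}, and $a$ and $1+\kappa/\bar\tau$ are their $C_1$ and $C_4$.
The other explicit constants differ from the printed ones.
In particular, $R$ retains the sum of the absolute errors, which appears in \cite[Theorem 3.12]{LW} but is left out of their constant $C_2$.
\end{remark}

\section{Quadratic growth for conic polyhedral regularizers}\label{sec:poly}
For conic polyhedral $\omega$, the dual is a quadratic on a polytope, and it lacks curvature only along $\ker A^\top$.
We show that the direction from the nearest minimizer to any feasible point stays uniformly away from this kernel.

\begin{theorem}[the conic polyhedral case]\label{thm:poly}
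Let $\omega=\max_{1\le i\le N}\langle w_i,\cdot\rangle$.
There is $\theta>0$, depending only on $A$ and $w_1,\dots,w_N$, such that for all $y\in\RR^n$ and $\lambda>0$ the dual $\Psi$ has quadratic growth with constant $\lambda/\theta^2$.
Hence all conclusions of Theorem \ref{thm:total} hold with $\kappa=1/(\theta^2L_{\max})$.
\end{theorem}
\begin{proof}
The function $\omega$ is Lipschitz with constant $\max_i\|w_i\|$.
By Fact \ref{fact:basic}(iii), $\omega^\star=\delta_P$ for a polytope $P=\{v:\langle c_i,v\rangle\le\gamma_i,\ i=1,\dots,r\}$.
For $w\in P$ define the closed cones
\begin{align*}
    T_w&:=\{d:\langle c_i,d\rangle\le0\text{ for all $i$ with }\langle c_i,w\rangle=\gamma_i\},\\
    C_w&:=\{d\in T_w:\langle d,s\rangle\le0\text{ for all }s\in T_w\cap\ker A^\top\}.
\end{align*}
If $d\in C_w\cap\ker A^\top$, then the choice $s=d$ gives $d=\mathbf 0$.
There are at most $2^r$ different cones $C_w$.
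So their unit vectors form a compact, possibly empty, set on which $\|A^\top d\|$ does not vanish.
Hence there is $\theta>0$ with
\begin{equation}\label{eq:theta}
    \|d\|\le\theta\|A^\top d\|\qquad\text{for all }w\in P\text{ and }d\in C_w .
\end{equation}

Now fix $y$, $\lambda$ and $v\in P$, and let $w$ be the minimizer of $\Psi$ nearest to $v$.
Since $v\in P$, we have $v-w\in T_w$.
Let $s\in T_w\cap\ker A^\top$.
For small $t>0$ the point $w+ts$ lies in $P$ and has $h(w+ts)=h(w)$, so it is also a minimizer.
Therefore $\|v-w-ts\|^2\ge\|v-w\|^2$ for small $t>0$, which forces $\langle v-w,s\rangle\le0$.
Thus $v-w\in C_w$, and
\[
    \Psi(v)-\Psi(w)=\langle\nabla h(w),v-w\rangle+\frac\lambda2\|A^\top(v-w)\|^2
    \underset{(1)}{\ge}\frac\lambda{2\theta^2}\|v-w\|^2 .
\]
At (1), the inner product is nonnegative because $w$ minimizes $h$ over $P$, and the second term is bounded by \eqref{eq:theta}.
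The last assertion follows from $\lambda=L_k^{-1}\ge L_{\max}^{-1}$.
\end{proof}

\begin{remark}
Compactness loses nothing in the constant.
Suppose that $H>0$ satisfies $\dist(v|P_w)\le H\|A^\top(v-w)\|$ for all $v,w\in P$, where $P_w:=P\cap(w+\ker A^\top)$.
The Hoffman constant in \cite[Theorem 7.8]{LW} has this property.
Given $d\in C_w$, choose $t>0$ with $v:=w+td\in P$.
Since $P_w-w\subseteq T_w\cap\ker A^\top$, the point of $P_w$ nearest to $v$ is $w$.
Hence $\|d\|\le H\|A^\top d\|$, and \eqref{eq:theta} holds with $\theta=H$.
\end{remark}

\section{Conclusions and future work}
The total complexity theorem of Li and Wang follows from three test points in one inequality, the identity \eqref{eq:gap}, and the finiteness of the family of cones $C_w$.
The logarithm in \eqref{eq:total} arises because each inner loop may start anywhere in $\dom\omega^\star$.
The analysis makes no use of warm starts, and we leave open whether they can remove this factor for the same algorithm.

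\end{document}
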